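# Worst-Case Pass and Memory Bounds for Exact Streaming Time Series Segmentation

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilad-Bachrach and Verwey showed that a series of length $T$ can be segmented optimally in time $O(T\Delta)$ when its cost satisfies a strict inverse triangle inequality at scale $\Delta$. On a stream, their method locates the transitions only up to confidence intervals.

This study determines the worst-case price of exact locations, for piecewise constant and piecewise linear least squares on integers of $O(\log T)$ bits. For $\Delta\ge36$, a randomized algorithm with $M\ge\log_2T$ bits of memory and write-only output needs $\Omega\big(\Delta^{-2}(T/M^2)^{1-30/\Delta}\big)$ passes. This holds even if it reads in both directions and reports in any order. Conversely, for $\mathrm{poly}(\Delta,\log T)\le M\le\sqrt T$, a deterministic algorithm uses $\mathrm{poly}(\Delta,\log T)\,(T/M^2)^{1-1/\Delta}$ forward passes. The optimal exponent is therefore $1-\Theta(1/\Delta)$.

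For piecewise constant fits in one pass, confidence intervals of width $w\le\Delta/37$ require $\Omega(T/w)$ bits, although intervals of width $\Delta$ can be given without reading the data.

## 1 Introduction

The question addressed here is how much memory it takes to list the transition points of an optimal segmentation when the series can only be read sequentially. A segmentation pays for the error of a simple fit on each segment, plus a penalty $C$ per segment. Dynamic programming (DP) finds the optimum [1], and pruning based on the superadditivity of the cost often makes it fast [2, 3]. However, the DP recovers the transitions by following pointers backwards from the last sample, and a device that monitors a long stream cannot store all these pointers.

Gilad-Bachrach and Verwey [3] confront this difficulty. Under their strict inverse triangle inequality property (SITIP), the DP never looks more than $\Delta$ samples back. They use this to report confidence intervals that stay valid whatever data arrives later: each interval contains a transition, and each transition lies in an interval. They note that their algorithm does not always find the exact location. It is natural to hope that a better algorithm could narrow the intervals, perhaps by waiting longer or by reading the data several times.

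This work shows how far that is possible. Consider either of the two squared-error costs used in [3], with integer samples and penalty of $O(\log T)$ bits. Fix $\Delta\ge36$ and let constants depend on it. In the last two rows below, the memory $M$ lies between a sufficiently large multiple of $\log T$ and $\sqrt T$.

| Setting | Worst-case requirement |
|---|---|
| One forward pass | $\Theta(T)$ bits |
| Any constant number $p\ge2$ of passes | $\Theta(\sqrt T)$ bits |
| $M$ bits, reports in chronological order | $\Theta(T/M^2)$ passes |
| $M$ bits, reports in any order | $\Omega\big((T/M^2)^{1-30/\Delta}\big)$ and $O\big((T\log^2T/M^2)^{1-1/\Delta}\big)$ passes |

The last row is the main result (Theorems 1 and 4). Freedom in the order of reporting saves a polynomial number of passes for every fixed $\Delta$, but the gain in the exponent is only $\Theta(1/\Delta)$. The lower bounds are unconditional and allow unlimited computation and delay. They hold on series whose optimal segmentation is unique. For piecewise constant fits they extend to confidence intervals (Theorem 3).

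Several earlier results are related. The multi-pass model goes back to Munro and Paterson [4]. Chan and Chen [5] found a square-root memory threshold for printing the convex hull of sorted points in a constant number of passes. François, Jain and Magniez [6] proved tight tradeoffs for reversing a stream. For one pass, Konrad and Kozma [7] proved a linear bound for a different partitioning problem, that of balancing the sums of a given number of pieces. Dong and Li [8, Proposition 7.6] proved a linear bound for a word function whose whole output depends on the last input bit, and the one-pass argument below rests on the same idea. Nye [9] conjectured that recovering an optimal DP path in one pass can require order $\sqrt T$ bits. Theorem 2 gives a linear bound for a DP of constant width.

On the algorithmic side, histograms of nearly optimal error can be computed in small space [10]. For exact backtracking, checkpoints give square-root memory [11], and the on-line Viterbi algorithm [12] releases a path once all surviving candidates merge. The algorithms below build on these two ideas. I know of no earlier pass–memory lower bound for penalized least squares segmentation with short segments.

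Three ingredients are new. Section 3 encodes a reachability problem exactly in a least squares segmentation. Section 4 nests decisions at many time scales, so that no pass can report much. Section 6 shows that $\Delta$ scales are the most that such a nesting can exploit.

## 2 Basic definitions

For a series $y_1,\dots,y_T$, let $\mathrm{cost}(s\to t]$ be the cost of the segment $y_{s+1},\dots,y_t$. The *Mean* cost is the sum of squared residuals from the best constant. The $L_2$ cost is the sum of squared residuals from the best line. Given $C>0$, the score of a segmentation $0=t_0<\dots<t_n=T$ is
$$\sum_{i=1}^n\big(C+\mathrm{cost}(t_{i-1}\to t_i]\big).$$
Its *transitions* are $t_1,\dots,t_{n-1}$. It is optimal if its score is minimal.

A non-negative cost has the inverse triangle inequality property (ITIP) if splitting a segment never increases the total cost. Both costs above have the ITIP [3, Lemma 1].

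**Definition 1.** *An instance is $\Delta$-admissible if its cost has the ITIP and there are $n$ and $\kappa\ge(n+1)C$ with the following property. For every $0\le t\le T-\Delta$, there are $t=t_1\le\dots\le t_n=t+\Delta$ such that*
$$\mathrm{cost}(t\to t+\Delta]\ \ge\ \kappa+\sum_{i<n}\mathrm{cost}(t_i\to t_{i+1}].$$

This is the SITIP of [3], together with the condition on $C$ used in the proof of their $O(T\Delta)$ bound. It forces segments to be short.

**Lemma 1.** *In a $\Delta$-admissible instance, every segment of an optimal segmentation of any prefix is shorter than $\Delta$.*

*Proof.* Suppose that a segment has length at least $\Delta$. Cut it at the points that Definition 1 provides for its first $\Delta$ samples. This adds at most $n-1$ segments and lowers the cost by at least $\kappa>(n-1)C$. □

**Definition 2.** *A $(p,M)$-algorithm makes $p\ge1$ passes over the series and keeps $M$ bits of state between samples and between passes. It chooses the direction of each pass when the pass begins. It has free access to the length of the series, $\Delta$, $C$, its position, the pass number and a random string. On reading a sample, it may append reports to a write-only output. It succeeds if the set of reported times is the set of transitions of an optimal segmentation.*

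Reports may be repeated and may come in any order. An algorithm is *chronological* if its reports are non-decreasing. An algorithm is *correct for $(T,\Delta)$*, for a given cost, if it succeeds with probability at least $2/3$ on every $\Delta$-admissible instance of length at most $T$ whose samples and penalty are integers of $O(\log T)$ bits.

## 3 Series with prescribed transitions

This section constructs the hard series. On a polynomial trend, the penalty can be chosen so that two segment lengths, $\ell$ and $\ell+1$, are equally efficient and better than all others. A bounded perturbation can then forbid transitions at chosen times without disturbing this tie.

Let $Z\subseteq\{0,\dots,T\}$ contain $0$ and $T$. Call $Z$ *filled* if $t-1,t+1\in Z$ implies $t\in Z$. A *$Z$-path* is a segmentation whose endpoints all lie in $Z$ and whose segments all have length $\ell$ or $\ell+1$.

For the Mean cost, let $\chi_t=0$ if $t\in Z$ and $\chi_t=1$ otherwise, and set
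$$y_t=2t+u_t,\qquad u_t=\chi_t-\chi_{t-1},\qquad C=\tfrac13\ell(\ell+1)(2\ell+1).\tag{1}$$
This series is non-decreasing, and its increments are at most $4$.

For the $L_2$ cost, let $\chi_t=0$ if $t\in Z$ or $t-1\in Z$, and $\chi_t=1$ otherwise. Write $Q(n)=96\binom{n+2}{5}=\frac45n(n^2-1)(n^2-4)$ and set
$$y_t=12t^2+u_t,\qquad u_t=-(\chi_{t+1}-2\chi_t+\chi_{t-1}),\qquad C=\ell Q(\ell+1)-(\ell+1)Q(\ell).\tag{2}$$
For $\ell\ge2$, both penalties are positive integers.

**Lemma 2.** *Let $\ell\ge9$, let $Z$ be filled, and suppose that a $Z$-path exists. In both (1) and (2), the optimal segmentations are exactly the $Z$-paths.*

*Proof.* Consider a segment $(s,t]$ of length $n$. Inner products are taken over this segment, and $P$ is the orthogonal projection onto constants or lines, as appropriate. Write $\equiv$ for equality up to terms whose total is the same for every segmentation. These include multiples of $n$, differences $G(t)-G(s)$, and sums over $j\in(s,t]$ of quantities that depend only on $j$. In particular, $\|u\|^2\equiv0$.

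It suffices to show that $C+\mathrm{cost}(s\to t]\equiv W(s,t)$, where $W\ge0$, with equality exactly when $s,t\in Z$ and $n\in\{\ell,\ell+1\}$.

*The Mean cost.* Let $r(j)=j-\frac{s+t+1}2$. Then
$$\mathrm{cost}(s\to t]=4\|r\|^2+4\langle r,u\rangle+\|u\|^2-\|Pu\|^2,$$
where $\|r\|^2=(n^3-n)/12$ and $\|Pu\|^2=(\chi_t-\chi_s)^2/n$. Summation by parts gives
$$\langle r,u\rangle=\frac n2(\chi_s+\chi_t)-\frac12\sum_{j=s+1}^t(\chi_j+\chi_{j-1}).$$
Hence one may take
$$W=\tfrac13(n-\ell)(n-\ell-1)(n+2\ell+1)+\Big[2n(\chi_s+\chi_t)-\frac{(\chi_t-\chi_s)^2}{n}\Big],$$
because the first term differs from $n^3/3+C$ by a multiple of $n$. That term is non-negative on the positive integers and vanishes only at $\ell$ and $\ell+1$. The bracket is zero if $\chi_s=\chi_t=0$ and positive otherwise.

*The $L_2$ cost.* The residual of $j^2$ from its best line is $r(j)=(j-\frac{s+t+1}2)^2-\frac{n^2-1}{12}$, and $144\|r\|^2=Q(n)$. Therefore
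$$\mathrm{cost}(s\to t]=Q(n)+24\langle r,u\rangle+\|u\|^2-\|Pu\|^2.$$
For any function $f$, summing by parts twice gives
$$-\langle f,u\rangle=\sum_{j=s+1}^t\chi_j\big(f(j+1)-2f(j)+f(j-1)\big)+\Big[f(j)\chi_{j+1}-f(j+1)\chi_j\Big]_{j=s}^{j=t}.\tag{3}$$
Put $\delta_j=\chi_{j+1}-\chi_j$ and $H=\chi_s+\chi_{s+1}+\chi_t+\chi_{t+1}$. Since $Z$ is filled, $H=0$ exactly when $s,t\in Z$. The boundary values of $r$ are
$$r(s+1)=r(t)=\frac{n^2-3n+2}6,\qquad r(s)=r(t+1)=\frac{n^2+3n+2}6,$$
so (3) yields
$$\langle r,u\rangle=-2\sum_{j=s+1}^t\chi_j-\frac{n^2+2}{6}(\delta_t-\delta_s)+\frac n2H.$$
Let $\psi(n)=Q(n)+C-n\,(Q(\ell+1)-Q(\ell))$. One may then take
$$W=\psi(n)+12nH-4(n^2-\ell^2)(\delta_t-\delta_s)-\|Pu\|^2.$$
Here $\psi(\ell)=\psi(\ell+1)=0$, $|\delta_t-\delta_s|\le\min(2,H)$ and $\|Pu\|^2\le\|u\|^2\le4n$. There are three cases.

1. Suppose $n\notin\{\ell,\ell+1\}$, and let $\nu=\max(n,\ell)\ge9$. The second difference of $\psi$ at $i$ is $96\binom{i+1}3\ge0$. Summing outwards from the two zeros gives $\psi(n)\ge96\binom\nu3\ge96\nu^2$. Thus $W\ge96\nu^2-8\nu^2-4\nu>0$.
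2. Suppose $n\in\{\ell,\ell+1\}$ and $H\ge1$. Then $0\le n^2-\ell^2\le2n-1$, so $W\ge(4n+4)H-4n>0$.
3. Suppose $n\in\{\ell,\ell+1\}$ and $H=0$. By (3), $u$ is orthogonal to every line on the segment. Thus $Pu=0$ and $W=0$. □

The next lemma verifies that these series satisfy the hypothesis of [3].

**Lemma 3.** *Let $\ell\ge9$. In both (1) and (2), halving a segment of length $4\ell$ lowers its cost by at least $6C$. Consequently, both instances are $\Delta$-admissible for every $\Delta\ge4\ell$.*

*Proof.* In (1), the means of the two halves differ by at least $4\ell-1$. The gain is therefore at least $\ell(4\ell-1)^2\ge6C$.

In (2), the residual norm of the trend alone is $\sqrt{Q(4\ell)}\ge28\ell^{5/2}$ before the split and $\sqrt{2Q(2\ell)}\le8\ell^{5/2}$ after it. Adding $u$ changes each norm by at most $\|u\|\le4\sqrt\ell\le\ell^{5/2}$. The gain is thus at least $(27^2-9^2)\ell^5$, whereas $C\le96\ell\binom{\ell+2}4\le5\ell^5$.

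For admissibility, use the ITIP and the points $t,\ t+2\ell,\ t+4\ell,\ t+\Delta$. □

It remains to design $Z$. Fix $k\ge1$ and put $\ell=6k+3$. The set $Z$ will be a union of *layers* $\tau+L$, each with a *base* $\tau$ and a set of *offsets* $L\subseteq\{0,\dots,6k\}$. Consecutive bases differ by $\ell$ or $\ell+1$.

Points of different layers are then at distance at least $3$, and each segment of a $Z$-path leads from one layer to the next. If the base advances by $\ell$, the offset of the path changes by $0$ or $+1$. If the base advances by $\ell+1$, the offset changes by $0$ or $-1$.

Let $\Lambda_d=\{0,3,\dots,3d\}$. Offset $3j$ is called *lane $j$*, and lane $d$ is the *top lane* of $\Lambda_d$. The first layer has base $0$ and offsets $\Lambda_0$. Further layers are appended by four kinds of symbols, each starting from a layer with offsets $\Lambda_d$. Here $b$ and $x$ are bits.

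| Symbol | Advances of the base | Offsets of the new layers |
|---|---|---|
| fork | $\ell,\ \ell,\ \ell$ | $\Lambda_d\cup\{3d+1\}$; $\ \Lambda_d\cup\{3d+1,3d+2\}$; $\ \Lambda_{d+1}$ |
| join | $\ell+1,\ \ell+1,\ \ell+1$ | $\Lambda_{d-1}\cup\{3d-2,3d-1\}$; $\ \Lambda_{d-1}\cup\{3d-2\}$; $\ \Lambda_{d-1}$ |
| gate$(b)$ | $\ell,\ \ell$ | $\Lambda_d\setminus\{3(d-b)\}$; $\ \Lambda_d$ |
| cell$(x)$ | $\ell+x,\ \ell+1-x$ | $\Lambda_d$; $\ \Lambda_d$ |

Changing lane within a symbol takes three consecutive moves of the offset in one direction. Hence the symbols act as follows, and each permitted passage is realized in exactly one way.

- A fork preserves all lanes and also lets lane $d$ move to lane $d+1$.
- A join moves lane $d$ to lane $d-1$ and preserves the others.
- A gate blocks lane $d-b$ and preserves the others.
- A cell preserves all lanes.

Now take $N$ cells, with bits $x_1,\dots,x_N$. Group consecutive cells into *blocks* of level $1$, consecutive blocks of level $1$ into blocks of level $2$, and so on up to level $k$. Give each block $v$ two bits $a_v,b_v$ and the word
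$$\text{fork}\ \ \text{gate}(a_v)\ \ \text{fork}\ \ [\text{contents of }v]\ \ \text{gate}(b_v)\ \ \text{join}\ \ \text{join}.$$
The contents are the cells of $v$ at level $1$, and the words of its sub-blocks at higher levels. Concatenating the words of the level-$k$ blocks defines a filled set $Z$ whose last layer is a single point. Applying (1) or (2) gives a *nested series*, which ends at that point.

Call a cell *live* if $a_v=b_v=1$ for all $k$ blocks $v$ that contain it. Let $\tau_i$ be the base from which cell $i$ starts. The *samples of a symbol* that runs from base $\tau$ to base $\tau'$ are those with indices in $(\tau,\tau']$.

**Lemma 4.** *A nested series has the following properties.*

1. *It is $\Delta$-admissible for all $\Delta\ge24k+12$, and its optimal segmentation is unique.*
2. *The only transition in $[\tau_i+\ell,\ \tau_i+\ell+6k+1]$ is $\tau_i+\ell+3j+x_i$, where $j$ is the lane of the optimum in cell $i$. Moreover, $j=2k$ exactly when cell $i$ is live.*
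3. *The positions of the symbols do not depend on the bits, and the samples of a symbol depend on no bit but its own.*

*Proof.* Induction on the level shows that a path entering a block on any lane has exactly one way through it, and leaves on the same lane. Indeed, lanes below the top lane $d$ are unaffected. A path entering on lane $d$ must use lane $d+a_v$ at the first gate. The contents preserve lanes, so to pass the second gate it must traverse them on lane
$$d+a_v+a_vb_v.\tag{4}$$
The joins then return it to lane $d$.

Thus there is a unique $Z$-path. By (4), it is on the top lane in a cell exactly when that cell is live. Parts 1 and 2 now follow from Lemmas 2 and 3.

For part 3, the total advance of each symbol is independent of its bit. The samples in $(\tau,\tau']$ depend only on $Z\cap[\tau-1,\tau'+1]$. This set is determined by the inner layers of the symbol and its two boundary layers, and the boundary layers involve no bits. □

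## 4 Lower bounds on passes and memory

To report the transition in a live cell, an algorithm must know the bit of the cell and that all the enclosing gates have bit $1$. If it reports before reaching a gate, it must have remembered that gate from an earlier pass. If it reports afterwards, it must have carried the bit of the cell past the gate. This section bounds both options. As in the method of Borodin and Cook [13], the progress made from a fixed memory state is bounded first, and a union bound over states follows.

A *claim* on cell $i$ is a report of the time $\tau_i+\ell+6k+x$, with $x\in\{0,1\}$. By Lemma 4, the claim is correct exactly when the cell is live and $x=x_i$. A successful run makes only correct claims and claims every live cell.

The *closing gate* of a block $v$ is gate$(b_v)$ in a forward pass and gate$(a_v)$ in a backward pass. In either case, it is read after all the cells of $v$. A pass *anticipates* $v$ if it claims a cell of $v$ before reading any sample of the closing gate. It *recalls* a cell of $v$ if it claims that cell at any later moment of the pass.

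Choose all bits independently. Let each $x_i$ be uniform, and let each $a_v$ and $b_v$ equal $0$ with probability $\eta=1/(16k)$.

**Lemma 5.** *Fix a block structure whose series has length at most $T$. Fix a deterministic $(p,M)$-algorithm with $p\le T$ and $M\ge\log_2T$, and put $\mu=4M$. With probability at least $1-4/T$, every pass that makes only correct claims anticipates fewer than $16k\mu$ blocks and recalls fewer than $\mu$ cells of each block.*

*Proof.* Fix a pass number, a direction and an initial state, and run that pass on the random series. List the blocks in the order of their closing gates. By Lemma 4(3), the bits of earlier symbols determine whether a block is anticipated. Given those bits, its closing gate has bit $1$ with probability $1-\eta$.

If all claims are correct, every anticipated block has closing bit $1$. The probability that this happens and that at least $16k\mu$ blocks are anticipated is at most $(1-\eta)^{16k\mu}\le2^{-\mu}$.

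Next, fix a pass number, a direction, a block $v$ and a state. Run the rest of the pass from that state, starting just before the closing gate of $v$. Condition on all bits other than the $x_i$ with $i\in v$. By Lemma 4(3), the reports are now fixed. If they claim at least $\mu$ distinct cells of $v$, then they are all correct with probability at most $2^{-\mu}$.

There are at most $T$ blocks. A union bound over all these choices, which include the states that actually occur, gives failure probability at most
$$2p\,2^M(1+T)\,2^{-4M}\le4\cdot2^{-M}\le4/T.\qquad\square$$

The main lower bound follows by letting the block sizes grow geometrically.

**Theorem 1.** *Let $k\ge1$, $\Delta\ge24k+12$, $T\ge2$ and $M\ge\log_2T$. For either the Mean cost or the $L_2$ cost, every $(p,M)$-algorithm that is correct for $(T,\Delta)$ satisfies*
$$p\ \ge\ \frac{c}{k^2}\left(\frac{T}{M^2}\right)^{k/(k+1)},\qquad c=2^{-18}.$$

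*Proof.* Assume $T\ge k^2M^2/c$ and $p\le T$, since otherwise the bound is immediate. Put
$$\mu=4M,\qquad N=\Big\lfloor \frac T{40k}\Big\rfloor,\qquad X=\frac N{\mu^2},\qquad g=\big\lfloor X^{1/(k+1)}\big\rfloor+1.$$
Then $\mu\ge16$, $N\ge16k$, $X\ge T/(1280kM^2)\ge1$ and $2\le g\le2X^{1/(k+1)}$.

Let the blocks of level $j$ contain $\mu g^j$ cells each, with the last one possibly smaller. Then:

- a block of level $1$ has at most $\mu g$ cells;
- a block of higher level has at most $g$ sub-blocks;
- there are at most $\mu g$ blocks of level $k$, because $N\le\mu^2g^{k+1}$.

There are at most $N/\mu+k$ blocks in all. Each block adds $16$ layers, each cell adds $2$, and each layer advances the base by at most $\ell+1\le10k$. The length of the series is therefore at most
$$10k\,(2N+16N/\mu+16k)\le40kN\le T.$$

By averaging, fix the random string so that the algorithm succeeds with probability at least $2/3$ over the bits. A cell fails to be live with probability at most $2k\eta=1/8$. By Markov's inequality, at least $N/2$ cells are live with probability at least $3/4$. Since $2/3-1/4-4/T>0$, there is an input on which the algorithm succeeds, at least $N/2$ cells are live, and the conclusion of Lemma 5 holds.

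Consider one pass on this input and a claim that it makes on a cell $i$. Let $v_1,\dots,v_k$ be the blocks containing $i$, in order of level. Their closing gates are reached in this order. Let $j$ be the number of these gates that have been reached when the claim is made.

If $j=0$, then $v_1$ is anticipated. At most $16k\mu\cdot\mu g$ cells are claimed in this way.

If $j\ge1$, then $i$ is a recalled cell of $v_j$. Moreover, either $j=k$ or $v_{j+1}$ is anticipated. This leaves at most $\mu g+16k\mu\cdot g$ possibilities for $v_j$, and fewer than $\mu$ cells are recalled from each.

Hence one pass claims at most $33kg\mu^2$ cells. All live cells must be claimed, so
$$p\ \ge\ \frac{N}{66kg\mu^2}\ \ge\ \frac{X^{k/(k+1)}}{132k}\ \ge\ \frac{1}{132\cdot1280\,k^2}\left(\frac T{M^2}\right)^{k/(k+1)}.\qquad\square$$

For $\Delta\ge36$, the choice $k=\lfloor(\Delta-12)/24\rfloor$ satisfies $k+1\ge\Delta/30$ and gives the exponent $1-30/\Delta$. If $\Delta\ge24\lceil\log_2T\rceil+12$, the choice $k=\lceil\log_2T\rceil$ gives $pM^2=\Omega(T/\log^2T)$.

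When the algorithm is more restricted, a single level of blocks already gives sharp bounds.

**Theorem 2.** *Let $\Delta\ge36$ and $T\ge2$. Consider a $(p,M)$-algorithm that is correct for $(T,\Delta)$, for either the Mean cost or the $L_2$ cost.*

1. *If it is chronological and $M\ge\log_2T$, then $p\ge cT/M^2$.*
2. *If it makes a single forward pass, then $M\ge T/20-12$.*

*Proof.* 1) Repeat the preceding construction with $k=1$, but use blocks of $\mu$ cells. The length estimate and the choice of input are unchanged. At least $N/(2\mu)-1$ blocks consist of $\mu$ live cells.

Since the reports are chronological, at most $p-1$ blocks receive claims in more than one pass. A block whose $\mu$ cells are all claimed in one pass is anticipated in that pass, because fewer than $\mu$ of them can be recalled. Thus
$$N/(2\mu)-1\le p-1+16\mu p,$$
and so $p\ge N/(34\mu^2)\ge cT/M^2$.

2) Take $k=1$ and a single block of $N=\lfloor T/20\rfloor-8$ cells. If $N<1$ there is nothing to prove. The length is at most $10(2N+16)\le T$. Set $a=1$, choose $b,x_1,\dots,x_N$ uniformly, and fix the random string by averaging. By (4), the transition in the range of cell $i$ given by Lemma 4(2) is $\tau_i+\ell+3(1+b)+x_i$. It determines both $b$ and $x_i$.

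A report in any such range that is made before gate$(b)$ is read is correct with probability at most $1/2$. In a successful run with no such report, $b$ and the state just before the gate determine all the $x_i$. For each $b$, this can happen for at most $2^M$ strings $x$. Hence $2/3\le1/2+2^{M-N}$, which gives $M\ge N-3$. □

## 5 Width of confidence intervals

Following [3], an algorithm may report intervals instead of exact times. It *succeeds with width $w$* if, for some optimal segmentation, each reported interval consists of at most $w$ consecutive integers and contains a transition, and every transition is covered.

Width $\Delta$ requires no knowledge of the samples. By Lemma 1, when $T>\Delta$, any cover of $\{1,\dots,T-1\}$ by subintervals of $\Delta$ integers succeeds. For the Mean cost, narrowing these intervals by a constant factor is already expensive. The proof uses a standard observation about repeated samples.

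**Lemma 6.** *For the Mean cost, an optimal segmentation has no transition between two equal samples.*

*Proof.* Suppose that a transition separates two samples of value $z$, and let $\alpha,\beta$ be the means of the adjacent segments. Then $\alpha\ne\beta$, since otherwise merging the segments would save $C$.

By symmetry, assume $|z-\alpha|\le|z-\beta|$. Then $z\ne\beta$, so the segment with mean $\beta$ has more than one sample. Move its boundary sample to the other segment. With the fitted values held fixed, the error does not increase. The mean of the shortened segment has changed, so refitting it strictly lowers the error. This contradicts optimality. □

**Theorem 3.** *Let $k,w\ge1$ be integers, $\Delta\ge(24k+13)w$ and $T\ge2w$. Suppose that a $(p,M)$-algorithm for the Mean cost is correct for $(T,\Delta)$ when success means success with width $w$. If $M\ge\log_2T$, then*
$$p\ \ge\ \frac c{k^2}\left(\frac{\lfloor T/w\rfloor}{M^2}\right)^{k/(k+1)}.$$
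*If the algorithm makes a single forward pass, then $M\ge\lfloor T/w\rfloor/20-12$.*

*Proof.* Take a nested series of the form (1), with at most $k$ levels and length at most $\lfloor T/w\rfloor$. Repeat each sample $w$ times and multiply $C$ by $w$. By Lemma 6, all optimal transitions are multiples of $w$. The score of a segmentation with such transitions is $w$ times the corresponding original score. Hence the unique optimum is the original one, stretched by $w$.

Any $\Delta\ge(4\ell+1)w$ consecutive samples contain $4\ell$ complete groups of repetitions. Cut at the two ends and the middle of this stretch of groups. By Lemma 3 and the ITIP, the gain is at least six times the new penalty. Definition 1 therefore holds with $n=5$.

An interval of width at most $w$ contains at most one multiple of $w$, so each correct interval identifies its transition exactly. Simulating the algorithm on the repeated samples thus segments the original series exactly, with the same passes and memory. The proofs of Theorems 1 and 2 use only nested series, so their bounds apply. □

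For example, fix $\Delta\ge37$. For the Mean cost, no one-pass algorithm with $o(T)$ bits can guarantee width $\lfloor\Delta/37\rfloor$, however long it delays its reports.

## 6 Multi-pass DP

This section gives the corresponding algorithms, which apply to every $\Delta$-admissible instance. Let $\mathrm{prev}[t]$ be the start of the last segment in an optimal segmentation of the first $t$ samples, with ties broken by a fixed rule. Let $B$ be the number of bits needed to produce $\mathrm{prev}[t]$ as sample $t$ is read.

By Lemma 1, it suffices to keep the last $\Delta$ samples and optimal scores for either squared cost. With integer samples and penalty, these scores are integer multiples of $1/\Delta!$. For integers of $O(\log T)$ bits, this gives $B=O(\Delta(\Delta\log\Delta+\log T))$.

Backtracking can be written as a composition of maps on $S=\{0,\dots,\Delta-1\}$. Define
$$f_t(0)=t-1-\mathrm{prev}[t],\qquad f_t(z)=z-1\quad(z\ge1).$$
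Set $z_T=0$ and $z_{t-1}=f_t(z_t)$. Then $z_t$ is the distance from $t$ back to the nearest endpoint of the optimal segmentation. The transitions are the times $0<t<T$ with $z_t=0$.

Write $F_{s,t}=f_{s+1}\circ\dots\circ f_t$, with $F_{t,t}$ the identity, and let $V(s,t)$ be its image. Such a map takes $O(\Delta\log\Delta)$ bits and can be updated as $t$ grows. The set $V(s,t)$ contains $z_s$ and can only shrink as $t$ grows.

The *marks* of a window $(a,b]$ are $a$ and those $t\in(a,b]$ for which $f_t$ is not injective on $V(t,b)$. Apart from $a$, they are the branching times of the tree of surviving paths used in [12]. The *guide* of the window lists $t$, $|V(t,b)|$ and $z_t$ for each mark $t$.

**Lemma 7.** *Marks and guides have the following properties.*

1. *A window has at most $\Delta$ marks.*
2. *If $t^*$ is the last mark at or before $t\in(a,b]$, then $F_{t^*,t}$ maps $V(t,b)$ bijectively onto $V(t^*,b)$.*
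3. *The guides of $m$ given windows can be computed in one forward pass with $B+O(m\Delta(\Delta\log\Delta+\log T))$ bits.*

*Proof.* Since $V(t-1,b)=f_t(V(t,b))$, the marks other than $a$ are exactly the times with $|V(t-1,b)|<|V(t,b)|$. All these sizes lie between $1$ and $\Delta$. This proves parts 1 and 2.

For part 3, at time $t'\in(a,b]$ keep the marks $t$ of $(a,t']$, together with $F_{t,t'}$ and, for $t>a$, the map $f_t$. These maps suffice to test whether $t$ is still a mark after the next sample. A time that is not a mark never becomes one, because $V(t,t')$ only shrinks. At time $b$, freeze the list and record the image sizes. Continue updating the maps until time $T$, and evaluate $z_t=F_{t,T}(0)$. □

The first two parts of the next theorem are standard backtracking and checkpointing [11], and are included because they match the lower bounds. The third part exploits the freedom to report out of order.

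**Theorem 4.** *Let $m\ge1$ be an integer. The transitions of an optimal segmentation of a $\Delta$-admissible instance can be reported deterministically, with forward passes only, in each of the following ways.*

1. *Chronologically, with one pass and $B+O(T\log\Delta)$ bits.*
2. *Chronologically, with $2\lceil T/m^2\rceil$ passes and $B+O(m\Delta\log\Delta+\log T)$ bits.*
3. *If $m\le\sqrt T$, in some order, with at most $6\Delta\,(T/m^2)^{1-1/\Delta}$ passes and $B+O(m\Delta(\Delta\log\Delta+\log T))$ bits.*

*Proof.* 1) Store every $t-\mathrm{prev}[t]$ and backtrack at the end.

2) Divide time into windows of length $m$, and handle $m$ consecutive windows at a time. One pass computes $z_b=F_{b,T}(0)$ for each of their right ends $b$. A second pass stores the maps $f_t$ of one window at a time, backtracks from $z_b$, and reports the transitions of that window in order.

3) Put $X=T/m^2$ and $g=\lfloor X^{1/\Delta}\rfloor$. For $0\le j\le\Delta$, divide $(0,T]$ into *$j$-windows* of length $mg^j$, with the last one possibly shorter. Let $e_j(t)$ be the right end of the $j$-window containing $t$, and let $V_j(t)=V(t,e_j(t))$. Then
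$$V_0(t)\supseteq V_1(t)\supseteq\dots\supseteq V_\Delta(t).$$
These are $\Delta+1$ non-empty subsets of a set of size $\Delta$, so two consecutive ones coincide. Call the least $j$ with $V_j(t)=V_{j+1}(t)$ the *type* of $t$.

The types $j=0,\dots,\Delta-1$ are handled separately. For type $j$, divide the $(j+1)$-windows into batches of at most $m$. For each batch, use one pass to compute its guides, and then make $g^j$ reporting passes.

In the $i$-th reporting pass, each $j$-window within the batch is treated as follows. Let $(s,s']$ be its $i$-th $0$-window, if there is one. Let $s^*$ be the last mark at or before $s$ in the enclosing $(j+1)$-window. While reading, store

- the map $F_{s^*,s}$;
- the maps $f_t$ for $s<t\le s'$;
- the maps $F_{s',e_h(s')}$ for $0\le h\le j$.

All of these are available by the end of the $j$-window. For each $t\in(s,s']$, they determine $V_0(t),\dots,V_j(t)$ and $F_{t^*,t}$. By Lemma 7(2), the guide supplies $|V_{j+1}(t)|$. The algorithm can therefore decide whether $t$ has type $j$.

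If it does, then $V_j(t)=V_{j+1}(t)$. By Lemma 7(2), $z_t$ is the unique element of this known set that $F_{t^*,t}$ sends to $z_{t^*}$, and $z_{t^*}$ is in the guide. Report $t$ if $z_t=0$ and $t<T$. After all $t\in(s,s']$ have been treated, discard the stored maps.

Each transition is reported exactly once. The memory holds $m$ guides and $O(m+\Delta)$ maps, which is within the stated bound. Type $j$ has $\lceil X/g^{j+1}\rceil$ batches. Since $\frac12X^{1/\Delta}\le g\le X^{1/\Delta}$, the number of passes is at most
$$\sum_{j=0}^{\Delta-1}\Big\lceil\frac X{g^{j+1}}\Big\rceil(1+g^j)\ \le\ 2\Delta\Big(\frac Xg+g^{\Delta-1}\Big)\ \le\ 6\Delta X^{1-1/\Delta}.\qquad\square$$

Taking $m$ as large as the memory allows gives the upper bounds on passes stated in the abstract and the introduction. Taking $m=\lceil\sqrt T\rceil$ in part 2 gives two passes and $O(\sqrt T)$ bits for fixed $\Delta$.

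## 7 Conclusions

The SITIP makes the computation of the optimal score local, but the locations of the transitions can still depend on distant data at many scales. For both squared costs, the number of passes needed to report them has exponent $1-\Theta(1/\Delta)$ in $T/M^2$. For the Mean cost, confidence intervals of width of order $\Delta$ are the best worst-case guarantee available to a one-pass algorithm with small memory.

The constant in the exponent lies between $1$ and $30$ and remains to be determined. The hard series also have two special features: their values grow polynomially with $T$, and competing partial segmentations are exactly tied over long stretches, although the final optimum is unique. The lower bounds therefore do not settle the cases of a fixed finite alphabet, of noisy data, or of segmentations whose score is only approximately optimal.
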